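# Singular Sets of Maximal Monotone Vector Fields in Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** The singularities of a maximal monotone vector field on a finite-dimensional Hadamard manifold are known to form a convex set when the field has full domain. It is shown that, with no assumption on the domain, this set is always convex, or even always connected, if and only if the manifold has dimension at most two or constant curvature. Every other Hadamard manifold contains a geodesic segment each of whose nonempty compact subsets is the set of singularities of a maximal monotone vector field. The field can be chosen to be defined everywhere outside an arbitrarily thin tube around the segment. For $m\ge3$, arbitrarily small perturbations of the hyperbolic metric in dimension $m$ realize every nonempty compact subset of $\mathbb R^{m-1}$ up to homeomorphism, whereas the sphere $S^{m-1}$ occurs in no Hadamard manifold of dimension $m$. As a consequence of the construction, the full domain hypothesis cannot be dropped from an existence theorem of Kirk–Schöneberg type.

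**Keywords** Hadamard manifold · Maximal monotone vector field · Singularity · Convexity · Resolvent · Boundary condition

**Mathematics Subject Classifications (2020)** 47H05 · 53C20 · 49J40

## 1 Introduction

The zeros of a maximal monotone operator $A$ on a Hilbert space form a closed convex set; see [2]. Indeed, by maximality,
$$A^{-1}(0)=\{x:\ \langle w,x-y\rangle\le0\ \text{ for all } y \text{ and all } w\in A(y)\},$$
which is an intersection of half-spaces. No information on the domain of $A$ is needed.

Monotone vector fields on Riemannian manifolds go back to Németh [13], and maximal monotone ones on Hadamard manifolds were studied in [11]. For smooth monotone fields, the convexity of the set of singularities was obtained by Ferreira, Lucambio Pérez and Németh [6]. Li, López, Martín-Márquez and Wang treated the set-valued case by means of the resolvent $J_\lambda$. They proved that $A^{-1}(0)$ is closed and convex whenever $A$ is monotone and $\mathcal D(A)\cap\mathcal D(J_\lambda)$ is closed and convex for some $\lambda>0$ [12, Corollary 3]. This covers the maximal monotone fields with full domain. Convexity is then what they use to identify the limit of the resolvent with a metric projection [12, Theorem 5].

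The resolvent approach extends to CAT(0) spaces under the range condition [5]. Chaipunya [4] has recently answered in the negative the question whether that condition is equivalent to maximality in CAT(0) spaces, and has given positive results under a convexity condition on half-spaces.

On a manifold, the half-spaces above are replaced by the sets $\{x:\langle w,\exp_y^{-1}x\rangle\le0\}$. They are convex in constant curvature [6]. Their failure to be convex in general is essentially Cartan's theorem on the axiom of planes [3]; see [10] for related rigidity results. One nonconvex half-space is enough to produce a nonconvex set of singularities, but it gives no control over what that set is. We know of no earlier result prescribing a nonconvex set of singularities on a Hadamard manifold.

The purpose of this paper is to determine how far [12, Corollary 3] can be improved. Call a set *singular* if it equals $A^{-1}(0)$ for some maximal monotone vector field $A$. We prove that all singular sets are convex if the dimension is at most two or the curvature is constant. In every other Hadamard manifold, all nonempty compact subsets of a suitable geodesic segment are singular, among them two-point sets and Cantor sets (Theorem 1). The domain of the field need only omit points arbitrarily close to the segment. This is sharp, because an interior point of the domain lying between two singularities is itself a singularity (Proposition 3).

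In higher dimension the topology of a singular set is almost unrestricted. For $m\ge3$, every nonempty closed subset of $\mathbb H^{m-2}\times\{0\}$ is singular in $\mathbb H^{m-1}\times\mathbb R$ (Theorem 2). For suitable metrics on $\mathbb R^m$, every nonempty compact subset of $\mathbb R^{m-1}$ is homeomorphic to a singular set, and $m-1$ cannot be replaced by $m$ (Theorem 3).

The paper is organized as follows. Section 2 fixes the notation and records a formula for the Hessian of the squared distance. Section 3 contains the restrictions that singular sets obey. A method for constructing fields with prescribed singularities is developed in Section 4. In Section 5 it is used to prove the results above and to show that the existence theorem [12, Corollary 5] needs a hypothesis on the domain. That section ends with examples in complex hyperbolic space and in the manifold of positive definite matrices.

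## 2 Preliminaries

Throughout, $M$ is a smooth $m$-dimensional Hadamard manifold with distance $d$. The geometric facts used below can be found in [14, 15].

For $p\in M$, the map $\exp_p$ is a diffeomorphism. The function $\frac12d^2(\cdot,p)$ is smooth, its gradient at $y$ is $-\exp_y^{-1}p$, and its Hessian is at least the identity. Away from $p$, the Hessian of $d(\cdot,p)$ vanishes on the radial direction and is positive definite on its orthogonal complement. The curvature tensor $R$ is normalized so that $\langle R(u,x)x,u\rangle$ is the sectional curvature when $u,x$ are orthonormal.

For $y\in M$ and $w\in T_yM$ we write
$$\psi_{y,w}(x):=\langle w,\exp_y^{-1}x\rangle,\qquad x\in M.$$
The distance to a nonempty closed convex set is a convex function. For a convex function $f:M\to\mathbb R$, the subdifferential
$$\partial f(y)=\{w\in T_yM:\ \psi_{y,w}(x)\le f(x)-f(y)\ \ \forall x\in M\}$$
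is nonempty at every $y$.

**Definition 1** [11, 12] A set of pairs $(y,w)$, with $w\in T_yM$, is *monotone* if any two of its elements $(x,v)$, $(y,w)$ satisfy
$$\psi_{x,v}(y)+\psi_{y,w}(x)\le0.\tag{1}$$
A set-valued vector field $A$ is *monotone* if its graph is. It is *maximal monotone* if its graph is maximal among monotone sets. Its domain is $\mathcal D(A)=\{x:A(x)\ne\emptyset\}$, and its set of *singularities* is $A^{-1}(0)=\{x:0\in A(x)\}$.

By Zorn's lemma, every monotone set lies in the graph of a maximal monotone vector field. If $A$ is maximal monotone, taking $v=0$ in (1) gives
$$A^{-1}(0)=\{x\in M:\ \psi_{y,w}(x)\le0\ \ \forall y\in\mathcal D(A),\ \forall w\in A(y)\}.\tag{2}$$
In particular, singular sets are closed.

Fix $o\in M$ and identify $T_oM$ with $\mathbb R^m$ by an orthonormal basis. Let $G(x)$ be the matrix of the metric in normal coordinates at $o$. Let $B(x)$ be the Hessian at $o$ of $\frac12d^2(\cdot,\exp_ox)$. Thus $B$ is smooth, $B(0)=I$ and $B(x)\ge I$. The next lemma is a form of classical identities for Jacobi fields.

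**Lemma 1** *The following assertions hold.*

(i) $B(x)-DB(x)[x]=G(x)^{-1}$ *for every* $x\in T_oM$.

(ii) $B(x)u=u-\frac13R(u,x)x+O(\|x\|^3)$ *as* $x\to0$, *for every* $u\in T_oM$.

(iii) *Given* $u,w,a\in T_oM$, *let* $y_s=\exp_o su$ *and let* $w_s$ *be the parallel transport of* $w+sa$ *to* $y_s$. *Then, as* $s\to0$, *uniformly for* $x$ *in bounded sets,*
$$\psi_{y_s,w_s}(\exp_ox)=\langle w,x\rangle+s\big(\langle a,x\rangle-\langle B(x)u,w\rangle\big)+O(s^2).\tag{3}$$

*Proof*

(i) The smooth function $Q(y,x)=\frac12d^2(\exp_oy,\exp_ox)$ satisfies
$$\langle G(x)^{-1}\partial_xQ,\partial_xQ\rangle=2Q,\qquad Q=\tfrac12\|x\|^2-\langle x,y\rangle+\tfrac12\langle B(x)y,y\rangle+O(\|y\|^3).$$
By Gauss's lemma, $G(x)^{-1}x=x$. Comparing the terms of degree two in $y$, we get
$$\langle G(x)^{-1}y,y\rangle+\langle DB(x)[x]\,y,y\rangle=\langle B(x)y,y\rangle .$$
Since all three matrices are symmetric, (i) follows.

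(ii) As $B(x)\ge I=B(0)$, the Taylor expansion of $B$ has no linear term. By (i), its quadratic term is the opposite of that of $G^{-1}$. It remains to use the standard expansion $G(x)u=u-\frac13R(u,x)x+O(\|x\|^3)$.

(iii) The vector field $y\mapsto\exp_y^{-1}(\exp_ox)$ has covariant derivative $-B(x)$ at $o$. Its value at $y_s$, transported back to $o$, is therefore $x-sB(x)u+O(s^2)$. Now take the inner product with $w+sa$. □

## 3 Restrictions on the Set of Singularities

We begin with two consequences of (2). The first rests on the known convexity of half-spaces in these manifolds; cf. [6].

**Proposition 1** *If $m\le2$ or $M$ has constant curvature, then every singular set is convex.*

*Proof* By (2), it suffices to show that $\{\psi_{y,w}\le0\}$ is convex for $w\neq0$. In the cases considered, $\{\psi_{y,w}=0\}=\exp_y(w^\perp)$ is a complete totally geodesic submanifold, hence a convex set. Suppose that a segment with endpoints in $\{\psi_{y,w}\le0\}$ passes through a point where $\psi_{y,w}>0$. Then this point lies on a subsegment with endpoints in $\{\psi_{y,w}=0\}$, which is impossible. □

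**Proposition 2** *The complement of a singular set has no bounded connected component. In particular, if $m\ge2$, no singular set is homeomorphic to the sphere $S^{m-1}$.*

*Proof* Let $A$ be maximal monotone and $p\notin A^{-1}(0)$. By (2), $p$ lies in a set $\{\psi_{y,w}>0\}$ disjoint from $A^{-1}(0)$. This set is the image under $\exp_y$ of an open half-space, so it is connected and unbounded. Since $M$ is homeomorphic to $\mathbb R^m$, the last assertion follows from the Jordan–Brouwer separation theorem. □

The next result is a local version of [12, Corollary 3] for maximal monotone fields. It holds on every Hadamard manifold.

**Proposition 3** *Let $A$ be maximal monotone and $x,y\in A^{-1}(0)$. If a point $z$ of the segment joining $x$ to $y$ is interior to $\mathcal D(A)$, then $z\in A^{-1}(0)$.*

*Proof* We may assume that $z\ne x,y$. We first check that $A$ is bounded near $z$. Let $(e_i)$ be an orthonormal basis of $T_zM$. For small $\delta>0$, the $2m$ points $q_i^\pm=\exp_z(\pm\delta e_i)$ lie in $\mathcal D(A)$. For $z'$ near $z$, the convex hull of the vectors $\exp_{z'}^{-1}q_i^\pm$ contains a ball of fixed radius around the origin. By (1), their inner products with the elements of $A(z')$ are uniformly bounded above. Hence $A$ is bounded near $z$.

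Let $N\subset T_zM$ be the normal space to the segment, and put $h=d(\cdot,x)+d(\cdot,y)$. The gradient of $h$ vanishes at $z$, and its Hessian $H$ at $z$ maps $N$ onto $N$. Fix $q\in\mathcal D(A)$ and $w\in A(q)$. Choose $e\in N$ such that $He$ is the component of $\exp_z^{-1}q$ in $N$.

For small $s>0$, let $z_s=\exp_zse$ and pick $v_s\in A(z_s)$. Since $x$ and $y$ are singularities, (1) gives
$$\psi_{z_s,v_s}(x)\le0,\qquad\psi_{z_s,v_s}(y)\le0,\tag{4}$$
and consequently $\langle v_s,\operatorname{grad}h(z_s)\rangle\ge0$.

Let $v\in T_zM$ be a cluster point of $v_s$ as $s\to0$. Passing to the limit in (4) shows that $v\in N$. Dividing the last inequality by $s$ and passing to the limit gives $\langle v,He\rangle\ge0$. Thus $\psi_{z,v}(q)\ge0$. On the other hand, (1) yields $\psi_{z,v}(q)+\psi_{q,w}(z)\le0$ in the limit. Therefore $\psi_{q,w}(z)\le0$. As $(q,w)$ was arbitrary, $z\in A^{-1}(0)$ by (2). □

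## 4 Vector Fields with Prescribed Singularities

To realize a set $Z$ through (2), the pairs $(y,w)$ that cut away its complement must also be monotonically related to one another. We achieve this by letting their base points approach one point of $Z$ and by scaling the vectors successively. The scaling is similar in spirit to the choice of multipliers in Afriat's theorem [1].

**Definition 2** Let $Z\subset M$ be closed and $o\in Z$. A set $K\subset M$ is *removable* (from $Z$, at $o$) if every neighborhood of $o$ contains a point $y$ such that, for some $w\in T_yM$,
$$\psi_{y,w}<0\ \text{ on } Z,\qquad \psi_{y,w}>0\ \text{ on } K.$$

**Proposition 4** *Let $Z\subset M$ be closed and $o\in Z$. Suppose that $M\setminus Z$ is a countable union of removable sets. Then the following assertions hold.*

(i) *There is a monotone set $\{(y_j,w_j):j\ge1\}$ such that each $\psi_j:=\psi_{y_j,w_j}$ is negative on $Z$, and the open sets $\{\psi_j>0\}$ cover $M\setminus Z$.*

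(ii) *There is a maximal monotone vector field $A$ with $A^{-1}(0)=Z$.*

(iii) *If $Z$ lies in a compact convex set $C$ and $\varepsilon>0$, then $A$ can be chosen with $\mathcal D(A)\supseteq\{x:d(x,C)\ge\varepsilon\}$.*

*Proof*

(i) Write $M\setminus Z=\bigcup_jK_j$ with each $K_j$ removable. Suppose that the pairs with index $i<j$ have been chosen. The set
$$U_j=\{x\in M:\ \psi_i(x)<0\ \ \forall i<j\}$$
is an open neighborhood of $o$. Choose $y_j\in U_j$ and $w_j$ as in Definition 2 for $K_j$. The finitely many numbers $\psi_i(y_j)$, $i<j$, are negative. After multiplying $w_j$ by a small positive constant, we thus have
$$\psi_j(y_i)+\psi_i(y_j)\le0,\qquad\forall i<j.$$
This proves (i). Note that all the $y_j$ can be taken in any given neighborhood of $o$, and all the $\|w_j\|$ below any given positive bound.

(ii) Since $\psi_j<0$ on $Z$, the set $\{(y_j,w_j):j\ge1\}\cup\{(z,0):z\in Z\}$ is monotone. Let $A$ be a maximal monotone vector field whose graph contains it. Then $Z\subseteq A^{-1}(0)$. By (2), every singularity satisfies $\psi_j\le0$ for all $j$, and so belongs to $Z$.

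(iii) Put $f=d(\cdot,C)$ and $L=\frac32+\varepsilon^{-1}\operatorname{diam}C$. In (i), arrange that $d(y_j,o)\le\varepsilon/2$ and $\|w_j\|\le1/(2L)$. To the set in (ii), add all pairs $(x,v)$ with $f(x)\ge\varepsilon$ and $v\in\partial f(x)$.

By the subgradient inequality, the new pairs satisfy (1) among themselves and with the pairs $(z,0)$, $z\in Z$. Moreover,
$$\psi_{x,v}(y_j)\le f(y_j)-f(x)\le-\tfrac12f(x),\qquad \psi_j(x)\le\|w_j\|\,d(y_j,x)\le\tfrac12f(x),$$
because $d(y_j,x)\le\varepsilon/2+\operatorname{diam}C+f(x)\le Lf(x)$. The enlarged set is therefore monotone, and we conclude as in (ii). □

We now give a criterion for the hypothesis of Proposition 4. Let $E\subset T_oM$ be a linear subspace, $w\perp E$ a unit vector, and $u\in T_oM$. For $x\in E$ set
$$b(x)=\langle B(x)w,w\rangle\ge1,\qquad k(x)=\frac{x}{b(x)}.\tag{5}$$
By Lemma 1(i), $b(x)-Db(x)[x]>0$. Hence $t\mapsto t/b(tx)$ is strictly increasing for $t>0$, so $k$ is injective. The Jacobian determinant of $k$, which equals $b^{-\dim E-1}(b-Db[x])$, is positive. Thus $k$ is a diffeomorphism of $E$ onto an open set $\Omega\subseteq E$ containing $0$. Define the smooth function $F:\Omega\to\mathbb R$ by
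$$F(k(x))=\frac{\langle B(x)u,w\rangle}{b(x)}.\tag{6}$$

**Proposition 5** *Suppose that $F$ is strictly convex on a compact convex set $D\subset\Omega$. Let $Y\subseteq D$ be compact with $0\in Y$. Then $Z=\exp_o(k^{-1}(Y))$ satisfies the hypothesis of Proposition 4. In particular, $Z$ is a singular set homeomorphic to $Y$.*

*Proof* Put $X=k^{-1}(Y)$, a compact subset of $E$.

First let $v\in T_oM\setminus E$, and let $w'\neq0$ be its component orthogonal to $E$. Let $K$ be a compact neighborhood of $v$ on which $\langle w',\cdot\rangle>0$. Apply (3) with $(w',w',0)$ in place of $(u,w,a)$. On $X$, the right-hand side is at most $-s\|w'\|^2+O(s^2)$. On $K$, it is positive for small $s$. Hence $\exp_oK$ is removable.

Now let $v\in E\setminus X$ and $\kappa_0=k(v)$. We claim that there are $a\in E$, $c\in\mathbb R$ and $\sigma\in\{0,1\}$ such that
$$\varphi(\kappa)=\langle a,\kappa\rangle+c-\sigma F(\kappa)$$
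is negative on $Y$ and positive at $\kappa_0$. If $\kappa_0\notin D$, take $\sigma=0$ and separate $\kappa_0$ strictly from $D$. If $\kappa_0\in D\setminus Y$, strict convexity shows that
$$F(\kappa_0)+\langle\nabla F(\kappa_0),\kappa-\kappa_0\rangle-F(\kappa)$$
is negative for $\kappa$ in the compact set $Y$. It vanishes at $\kappa_0$, so adding a small positive constant proves the claim.

By (5) and (6), for $x\in E$,
$$b(x)\,\varphi(k(x))=\langle a,x\rangle-\langle B(x)(\sigma u-cw),w\rangle .$$
Apply (3) with $\sigma u-cw$ in place of $u$. Uniformly on bounded subsets of $E$, we obtain
$$\psi_{y_s,w_s}(\exp_ox)=s\,b(x)\,\varphi(k(x))+O(s^2).$$
Let $K$ be a compact neighborhood of $v$ in $E$ on which $\varphi\circ k>0$. For all small $s>0$, the last expression is negative on $X$ and positive on $K$. Thus $\exp_oK$ is removable.

Countably many neighborhoods of the first kind cover $T_oM\setminus E$, and countably many of the second kind cover $E\setminus X$. This completes the proof. □

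**Corollary 1** *Let $u,w\in T_oM$ be orthonormal, and let $E\perp w$ be a subspace on which the quadratic form $x\mapsto\langle R(u,x)x,w\rangle$ is definite. Then there is $\rho>0$ with the following property. If $X\subset E$ is compact, contains $0$, and lies in the closed ball of radius $\rho$ around $0$, then $\exp_oX$ satisfies the hypothesis of Proposition 4.*

*Proof* Replacing $u$ by $-u$ if necessary, assume that the form is negative definite. By Lemma 1(ii), $k(x)=x+O(\|x\|^3)$ and
$$F(\kappa)=-\tfrac13\langle R(u,\kappa)\kappa,w\rangle+O(\|\kappa\|^3).$$
Hence $F$ has positive definite Hessian on a closed ball $D\subset\Omega$ of some radius $\rho$ around $0$. Since $\|k(x)\|\le\|x\|$, Proposition 5 applies to $Y=k(X)$. □

## 5 Structure of Singular Sets and the Boundary Condition

Our first theorem identifies the manifolds on which the Hilbert space result remains true.

**Theorem 1** *The following assertions are equivalent.*

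(i) *Every maximal monotone vector field on $M$ has a convex set of singularities.*

(ii) *Every maximal monotone vector field on $M$ has a connected set of singularities.*

(iii) *No maximal monotone vector field on $M$ has exactly two singularities.*

(iv) *Either $m\le2$ or $M$ has constant sectional curvature.*

*If they fail, $M$ contains a nondegenerate geodesic segment $C$ with the following property. For every nonempty compact $Z\subseteq C$ and every $\varepsilon>0$, there is a maximal monotone vector field $A$ such that*
$$A^{-1}(0)=Z\qquad\text{and}\qquad\mathcal D(A)\supseteq\{x\in M:\ d(x,C)\ge\varepsilon\}.$$

*Proof* Proposition 1 gives (iv)⇒(i), and (i)⇒(ii)⇒(iii) is clear. It remains to prove the last statement when (iv) fails, since that statement contradicts (iii).

Let $m\ge3$ and let the curvature be nonconstant. We claim that, for some $o\in M$ and some unit vector $e\in T_oM$, the symmetric operator $R(\cdot,e)e$ is not a multiple of the identity on $e^\perp$. Otherwise, any two tangent planes at the same point that share a line would have the same curvature. Given two planes at a point, there is a plane sharing a line with each. The curvature would therefore depend only on the point, and it would be constant by Schur's theorem.

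Let $e_1,e_2\in e^\perp$ be orthonormal eigenvectors of $R(\cdot,e)e$ with different eigenvalues. The vectors $u=(e_1+e_2)/\sqrt2$ and $w=(e_1-e_2)/\sqrt2$ satisfy $\langle R(u,e)e,w\rangle\ne0$. So Corollary 1 applies with $E=\mathbb Re$.

Transport $e,u,w$ in parallel along $\gamma(t)=\exp_ote$. The functions $k$ and $F$ attached to the base point $\gamma(t)$ depend smoothly on $t$ near the origin. Hence there is $t_0>0$ such that one radius $\rho$ serves in Corollary 1 for all the base points $\gamma(t)$, $|t|\le t_0$.

Let $C=\gamma([0,\min\{t_0,\rho\}])$. Given a nonempty compact $Z\subseteq C$, take any point of $Z$ as the base point. Corollary 1 and Proposition 4(iii) provide the required field. □

**Remark 1** Let $Z$ consist of the two endpoints of $C$. By Proposition 3, no other point of $C$ is interior to $\mathcal D(A)$. Thus $\varepsilon$ can be arbitrarily small, but the complement of $\mathcal D(A)$ cannot be kept away from $C$. Since $C$ may be shortened, that complement can also be made to have arbitrarily small diameter.

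In a product of a hyperbolic space and a line, everything can be computed explicitly, and the sets need be neither small nor bounded.

**Theorem 2** *Let $m\ge3$ and $M=\mathbb H^{m-1}\times\mathbb R$. Let $S=\mathbb H^{m-2}\times\{0\}$, where $\mathbb H^{m-2}$ is a totally geodesic hyperplane of $\mathbb H^{m-1}$. Then every nonempty closed subset $Z$ of $S$ is a singular set.*

*Proof* We use the hyperboloid model, with Lorentz product $[\cdot,\cdot]$. If $\ell$ is the hyperbolic distance between $y$ and $x$, and $w$ is tangent at $y$, then
$$\langle w,\exp_y^{-1}x\rangle=\frac{\ell}{\sinh\ell}\,[w,x].\tag{7}$$
Fix $(o,0)\in Z$. Let $\nu$ be a unit normal to $\mathbb H^{m-2}$ at $o$, and let $E=T_o\mathbb H^{m-2}$. For $s>0$ put
$$o_s^\pm=\cosh s\;o\pm\sinh s\;\nu,\qquad \nu_s^\pm=\sinh s\;o\pm\cosh s\;\nu .$$
The vector $\nu_s^\pm$ is tangent at $o_s^\pm$. We verify the hypothesis of Proposition 4.

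For $y=(o,\pm s)$ and $w=(0,\pm1)$, we have $\psi_{y,w}(x,t)=\pm t-s$. For $y=(o_s^\pm,0)$ and $w=(\nu_s^\pm,0)$, by (7), $\psi_{y,w}(x,t)$ has the sign of
$$\sinh s\,[o,x]\pm\cosh s\,[\nu,x].$$
These four functions are negative on $S$. Letting $s\to0$, we see that every compact subset of one of the open sets $\{\pm t>0\}$, $\{\pm[\nu,x]>0\}$ is removable. These open sets cover $M\setminus S$.

It remains to treat $S\setminus Z$. Write a point of $\mathbb H^{m-2}$ as $z=\cosh r\;o+\sinh r\;\theta$, where $\theta\in E$ is a unit vector. The Klein coordinate $\kappa=\tanh r\;\theta$ identifies $S$ with the open unit ball of $E$. Given $a\in E$ and $c\in\mathbb R$, take
$$y=(o_s^+,s),\qquad w=\Big(a-\frac{c}{\sinh s}\,\nu_s^+,\ -\frac1{s\cosh s}\Big).$$
The distance $\ell$ between $o_s^+$ and $z$ satisfies $\cosh\ell=\cosh s\cosh r$. Hence (7) gives
$$\psi_{y,w}(z,0)=\frac{\ell}{\cosh s\,\tanh\ell}\Big(c+\langle a,\kappa\rangle+\frac{\tanh\ell}{\ell}\Big).\tag{8}$$
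Since $|\ell-r|\le s$, the expression in parentheses converges uniformly on $S$, as $s\to0$, to
$$\varphi(\kappa)=c+\langle a,\kappa\rangle+\Lambda(\|\kappa\|),\qquad \Lambda(\tau)=\frac{\tau}{\operatorname{artanh}\tau}=\int_0^1(1+\tau)^\alpha(1-\tau)^{1-\alpha}\,d\alpha .$$
The function $\Lambda$ is even, and the integral shows that it is strictly concave on $(-1,1)$. It is therefore strictly decreasing on $[0,1)$, and $\Lambda(\|\cdot\|)$ is strictly concave on the ball.

Given a point $\kappa_0$ of $S\setminus Z$, choose $a$ so that $\varphi$ attains its maximum at $\kappa_0$. Since $Z$ misses a neighborhood of $\kappa_0$, strict concavity gives $\sup_Z\varphi<\varphi(\kappa_0)$. Choose $c$ so that $\sup_Z\varphi<0<\varphi(\kappa_0)$. By (8), a compact neighborhood of $\kappa_0$ in $S$ is removable. Thus $M\setminus Z$ is a countable union of removable sets. □

Singular sets are closed, and Hadamard manifolds are homeomorphic to Euclidean spaces. Together with the Menger–Nöbeling embedding theorem [8], Theorem 2 therefore gives the following classification.

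**Corollary 2** *A nonempty topological space is homeomorphic to a singular set in some finite-dimensional Hadamard manifold if and only if it is homeomorphic to a closed subset of a Euclidean space. In particular, every nonempty compact metric space of finite covering dimension occurs.*

For compact sets, one more dimension can be gained, and no more. The idea is to read Lemma 1(i) backwards: we prescribe $B$ and recover the metric from it.

**Theorem 3** *Let $m\ge3$. There are Hadamard metrics on $\mathbb H^m$, equal to the hyperbolic metric outside a given ball and arbitrarily close to it in the $C^\infty$ topology, for which every nonempty compact subset of $\mathbb R^{m-1}$ is homeomorphic to a singular set. For no $m$-dimensional Hadamard manifold is the same true of every nonempty compact subset of $\mathbb R^m$.*

*Proof* The last assertion follows from Proposition 2.

Use hyperbolic normal coordinates $x\in\mathbb R^m$ at the center of the given ball, and put $r=\|x\|$. Let $G_0,B_0$ be the matrices of Section 2 for the hyperbolic metric. Thus $B_0(x)x=x$, and $B_0(x)$ acts on $x^\perp$ as multiplication by $r\coth r$. Put
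$$\kappa=\frac{\tanh r}{r}\,x,\qquad\kappa'=(0,\kappa_2,\dots,\kappa_{m-1},0),$$
$$p=(\kappa_1+\|\kappa'\|^2)\,e_m-\kappa_m(e_1+\kappa'),\qquad q=\kappa_1e_2-\kappa_2e_1 .$$
The vectors $p$ and $q$ depend smoothly on $x$, vanish at $0$, and are orthogonal to $x$. Let $\chi$ be a smooth function with compact support in the ball, equal to $1$ near $0$. Set
$$N(x)=\chi(x)\,r\coth r\,\big(pq^{T}+qp^{T}\big).$$
Then $N$ is smooth and symmetric, $N(x)=O(\|x\|^2)$, and $N(tx)x=0$ for all $t$. In particular, $(DN(x)[x])x=0$.

For small $\delta>0$, define a metric $G$ by
$$G(x)^{-1}=G_0(x)^{-1}+\delta\big(N(x)-DN(x)[x]\big).\tag{9}$$
It equals $G_0$ outside the support of $\chi$ and tends to $G_0$ in $C^\infty$ as $\delta\to0$. For small $\delta$ it is thus complete and negatively curved, hence a Hadamard metric.

We have $G(0)=I$ and $G(x)x=x$. Consequently the $G$-gradient of $r$ is the unit field $x/r$, whose integral curves are geodesics. So the $x$ are also normal coordinates for $G$.

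Let $B$ be the matrix of Section 2 for $G$, and put $\Delta=B-B_0-\delta N$. By (9) and Lemma 1(i), $\Delta(x)=D\Delta(x)[x]$. This means that $\Delta(tx)/t$ does not depend on $t>0$. By Lemma 1(ii), $\Delta(x)=O(\|x\|^2)$. Hence $\Delta=0$, that is,
$$B=B_0+\delta N.$$

Take $E=e_m^\perp$, $w=e_m$ and $u=e_2/\delta$. For $x\in E$ we have $p=(\kappa_1+\|\kappa'\|^2)e_m$, $q\perp e_m$, and $B_0(x)e_m=r\coth r\;e_m$. It follows that $b(x)=r\coth r$ and $k(x)=\kappa$. Near the origin, where $\chi=1$, formula (6) gives
$$F(\kappa)=\kappa_1^2+\kappa_1\|\kappa'\|^2 .$$
The Hessian of $F$, evaluated at a vector $h=h_1e_1+h'\in E$, is
$$2\big(h_1+\langle\kappa',h'\rangle\big)^2+2\big(\kappa_1\|h'\|^2-\langle\kappa',h'\rangle^2\big).$$
It is positive definite whenever $\kappa_1>\|\kappa'\|^2$.

Let $D\subset E$ be the closed ball with center $\rho e_1$ and radius $\rho$, where $\rho<1/2$ is so small that the formula for $F$ holds near $D$. On $D\setminus\{0\}$,
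$$\kappa_1\ge\frac{\|\kappa\|^2}{2\rho}>\|\kappa'\|^2 .$$
Hence $F$ is strictly convex on $D$.

Finally, a nonempty compact subset of $\mathbb R^{m-1}$ lies in a closed ball whose boundary it meets. A similarity therefore carries it onto a set $Y\subseteq D$ with $0\in Y$. Proposition 5 completes the proof. □

**Corollary 3** *Let $n\ge1$. The sphere $S^n$ is homeomorphic to a singular set in some $m$-dimensional Hadamard manifold if and only if $m\ge n+2$.*

*Proof* Sufficiency follows from Theorem 3. The case $m=n+1$ is excluded by Proposition 2, and $S^n$ does not embed in $\mathbb R^m$ when $m\le n$. □

**Remark 2** Theorem 3 and Proposition 2 do not classify singular sets in each fixed dimension. For instance, we do not know whether a nonplanar graph can be a singular set in dimension three.

We turn to the existence of singularities. Write $|A(x)|=\inf\{\|v\|:v\in A(x)\}$, with $\inf\emptyset=+\infty$, and let $\mathbf B(x_0,\rho)$ denote a closed ball. By [12, Corollary 5], a maximal monotone vector field with full domain has a singularity in $\mathbf B(x_0,\rho)$ provided that
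$$|A(x_0)|<|A(x)|,\qquad\forall x\in\partial\mathbf B(x_0,\rho).\tag{10}$$
In $\mathbb R^m$, the domain hypothesis is unnecessary by the theorem of Kirk and Schöneberg [9]. On manifolds it cannot be dropped.

**Theorem 4** *Suppose that $m\ge3$ and that $M$ does not have constant curvature. Then there exist a maximal monotone vector field $A$, a point $x_0\in\mathcal D(A)$ and $\rho>0$ such that (10) holds, while $A$ has exactly one singularity, which lies outside $\mathbf B(x_0,\rho)$.*

*Proof* Let $o$ and $x_0$ be the endpoints of the segment $C$ of Theorem 1. Put $\ell=d(o,x_0)$, $\rho=\ell/2$ and $\Sigma=\partial\mathbf B(x_0,\rho)$. The proof of Theorem 1 shows that Proposition 4 applies to $Z=\{o,x_0\}$. Let $(y_j,w_j)$ be the pairs given by its assertion (i).

Since $\Sigma$ is compact and disjoint from $Z$, there are $n\ge1$ and $\sigma>0$ such that $\max_{j\le n}\psi_j\ge\sigma$ on $\Sigma$. Let $L$ be the largest distance from a point of $\Sigma$ to one of $y_1,\dots,y_n$. For $\eta>0$, consider the set
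$$\{(y_j,w_j):j\le n\}\ \cup\ \{(x_0,-\eta\exp_{x_0}^{-1}o)\}\ \cup\ \{(o,v):\|v\|\le\eta\ell\}.$$
The pair at $x_0$ satisfies (1) with each pair at $o$, because $-\eta\ell^2+\|v\|\ell\le0$. The finitely many numbers $\psi_j(o)$ and $\psi_j(x_0)$ are negative, so the whole set is monotone for small $\eta$. Fix such an $\eta$ with $\eta\ell<\sigma/L$. Let $A$ be a maximal monotone vector field whose graph contains this set.

Since $A(o)$ contains a ball around $0$, (2) gives $A^{-1}(0)=\{o\}$, and $o\notin\mathbf B(x_0,\rho)$. If $x\in\Sigma$ and $v\in A(x)$, then for some $j\le n$,
$$\sigma\le\psi_j(x)\le-\psi_{x,v}(y_j)\le L\|v\| .$$
Therefore $|A(x)|\ge\sigma/L>\eta\ell\ge|A(x_0)|$, which is (10). □

The last two examples show that nonconvex singular sets occur in standard spaces of fixed point theory and optimization.

**Example 1** Let $M$ be complex hyperbolic space of complex dimension at least two, that is, a finite-dimensional Hilbert ball in the sense of [7], with curvature between $-4$ and $-1$. Then every nonempty compact subset $Z$ of any geodesic is singular. In particular, so is every two-point set.

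To see this, take $o\in Z$ and a unit tangent $e$ to the geodesic at $o$. Let $\mathcal J$ be the complex structure, and let $e'$ be a unit vector orthogonal to $e$ and $\mathcal Je$. The matrix $B(re)$ has eigenvalue $r\coth r$ on $e'$ and $2r\coth2r$ on $\mathcal Je$. Take $E=\mathbb Re$, $w=(\mathcal Je+e')/\sqrt2$ and $u=(\mathcal Je-e')/\sqrt2$. With $T=\tanh r$, formulas (5) and (6) give
$$k=\frac{2T}{2+T^2},\qquad F=\frac{T^2}{2+T^2}=\frac{1-\sqrt{1-2k^2}}2 .$$
Thus $F$ is strictly convex on the whole interval $\Omega$, and Proposition 5 applies.

**Example 2** Let $M$ be the manifold of real positive definite $n\times n$ matrices, $n\ge2$, with its affine-invariant metric. At the identity matrix $I$,
$$\langle R(u,x)x,w\rangle=-\tfrac14\langle ux-xu,\ wx-xw\rangle,$$
where the inner product is that of Frobenius. Let $E$ be the space of symmetric matrices with zero diagonal. Put $v=\operatorname{diag}(1,\dots,n)$, $c=\|v\|/\sqrt n$, $u=v+cI$ and $w=v-cI$. Then $u\perp w$, $w\perp E$, and on $E$
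$$\langle R(u,x)x,w\rangle=-\tfrac14\sum_{i,j}(i-j)^2x_{ij}^2$$
is negative definite. Normalizing $u$ and $w$, we may apply Corollary 1. Hence every nonempty compact subset of $\mathbb R^{n(n-1)/2}$ is homeomorphic to the set of singularities of a maximal monotone vector field on $M$.

## References

1. Afriat, S.N.: The construction of utility functions from expenditure data. Int. Econ. Rev. **8**, 67–77 (1967)
2. Brezis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
3. Cartan, É.: Leçons sur la géométrie des espaces de Riemann, 2nd edn. Gauthier-Villars, Paris (1946)
4. Chaipunya, P.: On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: negative and partially positive answers. arXiv:2610.25080 (2026)
5. Chaipunya, P., Kohsaka, F., Kumam, P.: Monotone vector fields and generation of nonexpansive semigroups in complete CAT(0) spaces. arXiv:1906.05984 (2019)
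6. Ferreira, O.P., Lucambio Pérez, L.R., Németh, S.Z.: Singularities of monotone vector fields and an extragradient-type algorithm. J. Glob. Optim. **31**, 133–151 (2005)
7. Goebel, K., Reich, S.: Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings. Marcel Dekker, New York (1984)
8. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
9. Kirk, W.A., Schöneberg, R.: Zeros of m-accretive operators in Banach spaces. Isr. J. Math. **35**, 1–8 (1980)
10. Kristály, A., Li, C., López-Acedo, G., Nicolae, A.: What do "convexities" imply on Hadamard manifolds? J. Optim. Theory Appl. **170**, 1068–1074 (2016)
11. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. **79**, 663–683 (2009)
12. Li, C., López, G., Martín-Márquez, V., Wang, J.-H.: Resolvents of set-valued monotone vector fields in Hadamard manifolds. Set-Valued Var. Anal. **19**, 361–383 (2011)
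13. Németh, S.Z.: Monotone vector fields. Publ. Math. (Debr.) **54**, 437–449 (1999)
14. Sakai, T.: Riemannian Geometry. Translations of Mathematical Monographs, vol. 149. American Mathematical Society, Providence (1996)
15. Udrişte, C.: Convex Functions and Optimization Methods on Riemannian Manifolds. Kluwer, Dordrecht (1994)
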